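# Which Markov Decision Processes Can Be Learned under Fully Bandit Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under fully bandit feedback, a learner submits a policy for an episodic Markov Decision Process (MDP) and sees only its total reward. Zhuo, Gupta and Nagarajan showed that the worst-case regret is then exponential in the horizon. Their bounds for stochastic knapsack and related problems are exponential in the capacity.

We determine the minimax regret of *every* family of MDPs, up to a factor polynomial in the numbers of states and actions and in $\log T$, and an additive $\sqrt T$. The worst case is taken over start states, positive affine rescalings of the reward, and bounded noise. The answer is $\zeta\sqrt T$, where $\zeta$ is the number of standard deviations by which the optimal policy beats a random policy, drawn from the best distribution that can be fixed in advance. Given a sampler for this distribution, our algorithm runs in polynomial time. In particular, we obtain polynomial regret for stochastic knapsack and for a broad class of ordered MDPs. The algorithm needs either one switch of policy within an episode or, for nonnegative rewards, an action that stops the episode. Without both, the regret can be exponentially larger.

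## 1 Introduction

Most learning algorithms for MDPs explore by counting visits to states. Zhuo, Gupta and Nagarajan [1] studied a model in which this is impossible, because each episode returns only its total reward. For MDPs with $H$ stages, $k$ states per stage and $A$ actions, they obtained regret roughly $(Ak)^H\sqrt T$ over $T$ episodes. For ordered MDPs, which model the use of a capacity $k$, they obtained roughly $(H^2A/k)^k\sqrt T$. They proved exponential lower bounds for both classes.

The hard instances are combination locks, which bear little resemblance to the stochastic optimization problems that motivate the model. This leaves a basic question open: *which families of MDPs can be learned with polynomial regret?*

We answer it with a parameter that involves no interaction. Draw a policy from a fixed distribution, and measure how far the optimal value lies above the mean value of that policy, in standard deviations. The *standard score* $\zeta$ of a family is this number for the best distribution and the worst MDP. Section 2 gives the exact definition. We prove the following.

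1. *(Characterization)* For every family of MDPs with $S$ states and $A$ actions, and every $T$, the minimax regret satisfies
$$\tfrac{1}{11}(\zeta-2)\sqrt T\;\le\;\mathcal R_T\;\le\;\tilde O\big(S^{4.5}\sqrt A\big)\,(1+\zeta)\sqrt T .$$
Thus $\zeta$ accounts for all exponential behavior, including the base of the exponent.
2. *(Algorithm)* The upper bound is attained in polynomial time, given a sampler for the random policy. No other structure of the family is used.
3. *(From Exploration to Regret)* An algorithm that explores for $T$ episodes and has final error $\sqrt{C/T}$ can be converted, as a black box, into one with regret $\tilde O(S^{4.5}\sqrt{A(1+C)T})$. Explore-then-commit gives only a $T^{2/3}$ rate.
4. *(Applications)* Stochastic knapsack with $H$ items in fixed order and budget $k$ has regret $\tilde O(k^{4.5}H^6\sqrt T)$. Polynomial bounds also hold for the other applications in [1], and for any constant number of resources.
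5. *(Memory Matters)* Our general algorithm may switch policy once during an episode. For nonnegative rewards, a stop action can replace the switch. With neither, there is a family of ordered MDPs with polynomial $\zeta$ and regret $\Omega(\sqrt{2^HT})$.

The polynomial factor is not optimized, and for very small $k$ the earlier bounds are better. The upper bound applies to exact observation of the total reward, as in [1]. The lower bounds use Bernoulli observations with the correct mean.

### 1.1 Related Work

Polynomial regret is known for all tabular MDPs when the visited states are observed, even if only the aggregate reward is revealed [2, 3]. Semi-bandit algorithms for stochastic optimization [4–7] can handle exponentially many states, but they observe every probed variable. Under fully bandit feedback, polynomial bounds were known for the single-item prophet inequality and Pandora's box [8], and for single-item posted pricing [9]. The closest work is [1].

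The decision-estimation coefficient [10] governs general interactive problems. It takes a supremum over all reference models and does not by itself give an efficient algorithm. The square of our parameter is essentially an information ratio [11] at the one reference model in which all policies have equal value. Our lower bound is the usual change of measure against that model [10, 12]. The main new statement is that, for MDPs, this reference model is the hardest up to a polynomial factor. Non-interactive parameters for arbitrary bandit classes [13, 14] characterize learnability, but leave an exponential gap in sample complexity.

The algorithm takes conservative policy steps [15] on a concave function of the visitation probabilities [16]. Logarithmic barriers on these probabilities appear in [17]. Bonuses that make local policy optimization explore appear in [18, 19]. All of these methods observe states. Our allocation of samples across scales is a form of Levin's work investment strategy (see [20]).

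## 2 Problem Formulation

An MDP has $H$ stages, $k$ levels and $A$ actions. Its $S=kH$ states are the pairs $x=(l,i)$ of a level and a stage. Action $a$ at $x$ has mean reward $r(x,a)\in\mathbb R$ and leads to state $y$ of the next stage with probability $p(y\mid x,a)$. Any missing probability ends the episode, and the episode always ends after stage $H$. We write $pf(x,a)=\sum_y p(y\mid x,a)f(y)$, and extend $r$ and $p$ linearly to distributions over actions.

A deterministic *policy* maps the sequence of states seen so far to an action. It is a *table* if it uses only the current state. A randomized policy is a distribution over deterministic ones, sampled afresh in each episode. A *Markov policy* $\pi$ is a random table with independent entries, where entry $x$ has law $\pi(x)$.

Let $V^\sigma(x)$ be the expected total reward of policy $\sigma$ started at $x$. Define
$$\mathsf{Opt}(x)=\max_\sigma V^\sigma(x),\qquad \Delta^\sigma(x)=\mathsf{Opt}(x)-V^\sigma(x),\qquad \mathrm{rng}(x)=\max_\sigma\Delta^\sigma(x).$$
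Both maxima are attained by tables. We treat two settings.

- **General setting.** The MDP is arbitrary and all policies are allowed.
- **Table setting.** Only tables and their mixtures are allowed, as in [1]. Mean rewards are nonnegative, and a known action $\bot$ ends the episode with no further reward.

**Bandit learning setting.** A *family* $\mathcal F$ is any set of MDPs on common states and actions. An *instance* consists of an unknown $M\in\mathcal F$, a known start state $x_0$, and unknown numbers $\lambda>0$ and $\lambda_0$ such that
$$J(\sigma):=\lambda_0+\lambda V^\sigma(x_0)\in[0,1]\quad\text{for every allowed }\sigma .$$
Playing $\sigma$ returns a number in $[0,1]$ whose conditional mean is $J(\sigma)$. The feedback of [1] is the case where this number is the realized total reward.

Let $\mathrm{gap}(\sigma)=\max J-J(\sigma)$. The regret is the expected sum of the gaps over $T\ge2$ episodes, and $\mathcal R_T$ is its minimax value over instances and observation laws. Let $\mathcal E_T$ be the minimax expected gap of one policy output after $T$ episodes. Outputting the policy of a uniformly random episode shows that $T\mathcal E_T\le\mathcal R_T$. The notation $\tilde O$ hides powers of $\log(ST)$.

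**The standard score.** A *baseline* $\mu_x$ is a distribution over allowed deterministic policies started at $x$.

**Definition 2.1.** The standard score $\zeta_T(\mathcal F)$ is the infimum of all $\zeta\ge0$ for which there are baselines $(\mu_x)$ such that every $M\in\mathcal F$ and every state $x$ satisfy
$$\mathsf{Opt}(x)-\mathbb E_{\sigma\sim\mu_x}V^\sigma(x)\;\le\;\zeta\left(\sqrt{\mathrm{Var}_{\sigma\sim\mu_x}V^\sigma(x)}+\frac{\mathrm{rng}(x)}{\sqrt T}\right).\tag{1}$$

The last term ensures that $\zeta_T\le\sqrt T$. Condition (1) is scale invariant, so in the upper bound we absorb $\lambda$ into the rewards.

**Local changes.** Let $\pi$ be Markov. Let $d^\pi(x)$ be the probability that it visits $x$, and put $Q^\pi=r+pV^\pi$. The policy $\pi[x\to\nu]$ replaces $\pi(x)$ by $\nu$. The policy $\pi\triangleright_x\sigma$ follows $\pi$, but switches to $\sigma$ if it visits $x$. These changes matter only when $x$ is visited, so
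$$J(\pi[x\to\nu])-J(\pi)=d^\pi(x)\big(Q^\pi(x,\nu)-V^\pi(x)\big),\tag{2}$$
$$J(\pi\triangleright_x\sigma)-J(\pi)=d^\pi(x)\big(V^\sigma(x)-V^\pi(x)\big).\tag{3}$$
Identity (2) holds for every reward function. Hence $J$ and all visitation probabilities are affine in $\pi(x)$. In both settings,
$$d^\pi(x)\,\mathrm{rng}(x)\le1.\tag{4}$$
In the general setting, this follows from (3) with the best and the worst $\sigma$. In the table setting, $\mathrm{rng}(x)=\mathsf{Opt}(x)$. There, follow $\pi$ before the stage of $x$ and an optimal table from that stage on, and apply (2) with $\nu=\bot$.

## 3 Algorithm for Arbitrary Families of MDPs

**Theorem 3.1.** In either setting, suppose we are given a number $\zeta$ and samplers for baselines such that the unknown MDP satisfies (1) at every state. There is an algorithm with regret
$$\tilde O\big(S^{4.5}\sqrt A\,(1+\zeta)\sqrt T\big)$$
that uses $\mathrm{poly}(S,A,T)$ arithmetic operations and sampler calls.

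By (2), local search on $J$ can stall when valuable states are rarely visited. Adding a barrier $\sum_x\ln d^\pi(x)$ would address this, but $d^\pi(x)$ cannot be observed. What (3) lets us measure is a product $d^\pi(x)w(x)$, where $w(x)$ is a difference of values at $x$.

Two facts make this product sufficient. First, when it is large, the unknown factor $w(x)$ cancels from differences of logarithms. Second, condition (1) lets us arrange that $w(x)$ dominates the value still to be gained at $x$. The barrier then treats rarely visited states optimistically.

### 3.1 Measure then Improve

Set
$$K=\lceil4(1+\zeta)^2(1+\ln (ST))\rceil,\quad \varepsilon_{\min}=5000\sqrt{S^7AK/T},\quad \theta=\frac1{1000S},\quad L=\ln(2T^3).$$
If $\varepsilon_{\min}>1$, the theorem follows from the trivial bound $T$. Otherwise the algorithm runs in phases. Each phase has an accuracy $\varepsilon\in[\varepsilon_{\min},1]$ and a barrier weight $\eta=8\varepsilon$. In every phase,
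$$\sqrt{K/T}\le\theta\varepsilon/5.\tag{5}$$

**Comparing policies.** A *comparison* of $\rho$ with $\rho'$ plays them in consecutive episodes and records the difference of the observations. The observation errors are martingale differences, each confined to an interval of length one. By the Azuma–Hoeffding inequality, their alternating sum over a fixed block of $2n$ episodes exceeds $\sqrt{nL}$ in absolute value with probability at most $2e^{-L}$.

There are at most $T^2$ blocks. So with probability at least $1-1/T$, every average of $n$ consecutive comparisons of a pair is within $\sqrt{L/n}$ of $J(\rho)-J(\rho')$. We assume this event throughout, together with the event of Lemma 3.7 below.

The procedure $\mathsf{Test}(\rho,\rho',s)$, for $s\ge0$, makes up to $n_0=\lceil4L/\varepsilon^2\rceil$ comparisons. It rejects as soon as the average of the first $n$ exceeds $s+\sqrt{L/n}$. If this never happens, it accepts.

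**Lemma 3.2.** Let $D=J(\rho)-J(\rho')$. Rejection implies $D>s$, and acceptance implies $D\le s+\varepsilon$. The regret of the test is $\tilde O((\mathrm{gap}(\rho)+s+\varepsilon)/\varepsilon^2)$.

*Proof.* The first claim is immediate. If the test has not rejected after $n$ comparisons, then $D\le s+2\sqrt{L/n}$, which gives the second. If it makes $n$ comparisons in all, its regret is $2n\,\mathrm{gap}(\rho)+nD$. Moreover $nD\le1+(n-1)D\le1+n_0s+2\sqrt{Ln_0}$. ∎

**Measuring visitation.** The algorithm stores a collection $\tau$ of policies, called *probes*. They define unknown weights $0\le w_\tau(x)\le\sqrt K\,\mathrm{rng}(x)$. Put
$$N_{\pi,\tau}(x)=\varepsilon+d^\pi(x)w_\tau(x),\qquad F(\pi,\tau)=J(\pi)+\eta\sum_x\ln\frac{N_{\pi,\tau}(x)}{\varepsilon}.$$
Section 3.3 constructs the probes and proves the next lemma, which is all that the analysis needs from them.

**Lemma 3.3.** There is a procedure $\mathsf{Measure}(\pi,\tau)$ that, for Markov $\pi$, returns probes $\tau'$ and numbers $\hat N(x)$ such that at every state:

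1. $w_{\tau'}\ge w_\tau$;
2. $e^{-\theta}N_{\pi,\tau'}\le\hat N\le e^\theta N_{\pi,\tau'}$;
3. $\varepsilon+\frac12d^\pi\Delta^\pi\le e^\theta N_{\pi,\tau'}$.

Its regret is $\tilde O\big(S^3K(\mathrm{gap}(\pi)+S\varepsilon)/\varepsilon^2\big)$.

> **Algorithm 1 (one phase).** Input: a Markov policy $\pi$, probes $\tau$, and $\varepsilon$.
>
> 1. Set $(\tau,\hat N)\leftarrow\mathsf{Measure}(\pi,\tau)$.
> 2. For each state $x$, action $a$ and $\gamma\in\{1,\frac12,\dots,2^{-\lceil\log_2T\rceil}\}$, form the candidate $\pi'=\pi[x\to(1-\gamma)\pi(x)+\gamma a]$, and do the following.
>    - If $\mathsf{Test}(\pi,\pi',2S\eta)$ rejects, go to the next candidate.
>    - Set $(\tau',\hat N')\leftarrow\mathsf{Measure}(\pi',\tau)$. Using $\lceil10^4L/\eta^2\rceil$ comparisons, find an estimate $\hat D$ within $\eta/100$ of $J(\pi')-J(\pi)$.
>    - Compute $\hat G=\hat D/\eta+\min\{\sum_y\hat N'(y)/\hat N(y),\,3S\}-S$.
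>    - If $\hat G\ge0.05$, make a *move*. With $\phi=1/(1000S^2)$, set $\pi\leftarrow\pi[x\to(1-\phi)\pi(x)+\phi\pi'(x)]$. Then set $(\tau,\hat N)\leftarrow\mathsf{Measure}(\pi,\tau')$ and restart Step 2.
> 3. When a complete scan makes no move, output $\pi$ and $\tau$.

### 3.2 Regret Analysis

**Lemma 3.4.** If the input policy has gap at most $2S\eta$, then Algorithm 1 has regret $\tilde O(S^8AK/\varepsilon)$ and outputs a policy with gap at most $S\eta$.

For a candidate that passes the test, write $N=N_{\pi,\tau}$ and $N'=N_{\pi',\tau'}$, and define
$$R=\sum_y\frac{N'(y)}{N(y)},\qquad G=\frac{J(\pi')-J(\pi)}\eta+\min\{R,3S\}-S.$$
Lemma 3.3(2) gives
$$|\hat G-G|\le0.01+3S(e^{2\theta}-1)\le0.02.\tag{6}$$

**Lemma 3.5.** Every move increases $F$ by at least $\eta/(50000S^2)$.

*Proof.* By (6), $G\ge0.03$. Visitation probabilities are affine in $\pi(x)$ and weights never decrease. Hence the new value of $N(y)$ is at least $(1-\phi)N(y)+\phi N'(y)$.

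Put $R_y=\min\{1,3S/R\}\,N'(y)/N(y)$. Then $\sum_yR_y=\min\{R,3S\}$, and so $\sum_y(R_y-1)^2\le10S^2$. Using $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, the increase in $F$ is at least
$$\phi\big(J(\pi')-J(\pi)\big)+\eta\sum_y\ln\big(1+\phi(R_y-1)\big)\;\ge\;\phi\eta\,(G-10S^2\phi)\;\ge\;0.02\,\phi\eta.\qquad∎$$

The next lemma shows that the search cannot stall at a poor policy.

**Lemma 3.6.** If a complete scan makes no move, then $\mathrm{gap}(\pi)\le S\eta$.

*Proof.* Write $d=d^\pi$ and $w=\max\{w_\tau,\Delta^\pi/2\}$. Define a bonus and its expected future total under $\pi$ by
$$b(y)=\frac{\eta\,w(y)}{\varepsilon+d(y)w(y)},\qquad B(y)=b(y)+pB(y,\pi(y)).$$
Since $b\ge0$, every state $y$ satisfies
$$d(y)B(y)\le\sum_zd(z)b(z)\le S\eta.\tag{7}$$

*Step 1: a local inequality.* Fix $x$ and $a$, and let
$$h=d(x)\big(Q^\pi(x,a)-V^\pi(x)\big),\qquad \beta=d(x)\big(pB(x,a)-pB(x,\pi(x))\big).$$
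Let $\pi'$ be the candidate with parameter $\gamma$, and write $d'=d^{\pi'}$. Applying (2) to the rewards $r$ and to the rewards $b$ gives
$$J(\pi')-J(\pi)=\gamma h,\qquad \sum_y(d'(y)-d(y))\,b(y)=\gamma\beta.$$
The second identity can be rewritten as
$$\sum_y\frac{\varepsilon+d'(y)w(y)}{\varepsilon+d(y)w(y)}=S+\frac{\gamma\beta}{\eta}.$$

Suppose $\pi'$ passed the test. Then each term of this sum is at most $e^\theta N'(y)/N(y)$, for the following reasons.

- If $y$ is in a later stage than $x$, then $\Delta^{\pi'}(y)=\Delta^\pi(y)$. Parts 1 and 3 of Lemma 3.3 bound the numerator by $e^\theta N'(y)$, and the denominator is at least $N(y)$.
- For every other $y$ we have $d'(y)=d(y)$. The term equals one, while $N'(y)\ge N(y)$.

No move was made, so $G\le0.07$ by (6). Since $3S(e^\theta-1)\le0.01$, we conclude that
$$\gamma h+\min\{\gamma\beta,\,2S\eta\}\le\eta/10.\tag{8}$$
This also holds if the test rejected $\pi'$, because then $\gamma h<-2S\eta$.

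Let $\delta=1/(10S)$. We claim that
$$h+(1-\delta)\beta\le\eta/5.\tag{9}$$
If $\beta\le2S\eta$, this follows from (8) with $\gamma=1$ and the bound $\beta\ge-S\eta$ given by (7).

Now let $\beta>2S\eta$. Taking $\gamma=1$ and using (4) and (5) gives $\beta\le\sum_yd'(y)b(y)\le S\eta\sqrt K/\varepsilon\le S\eta\sqrt T$. Hence the grid contains a $\gamma$ with $S\eta<\gamma\beta\le2S\eta$. For this $\gamma$, (8) gives $h+\beta\le\eta/(10\gamma)\le\delta\beta$. This proves (9).

*Step 2: optimism.* We show by backward induction on the stage that
$$\mathsf{Opt}\le U:=V^\pi+(1-\delta)B.$$
If $d(x)w(x)\le\varepsilon$, then $B(x)\ge b(x)\ge4w(x)\ge2\Delta^\pi(x)$, and the claim at $x$ follows.

Otherwise $d(x)>0$ and $b(x)\ge\eta/(2d(x))$. Let $a$ be optimal at $x$. The induction hypothesis, which is vacuous in stage $H$, and (9) give
$$\mathsf{Opt}(x)\le Q^\pi(x,a)+(1-\delta)\,pB(x,a)=U(x)-(1-\delta)b(x)+\frac{h+(1-\delta)\beta}{d(x)}\le U(x).$$
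Finally $d(x_0)=1$, so (7) gives $\mathrm{gap}(\pi)\le B(x_0)\le S\eta$. ∎

**Completing the proof of Lemma 3.4.** By (4) and (5), $0\le F-J\le S\eta\ln(1+\sqrt T)$. The potential $F$ is initially at least $\max J-2S\eta$. Lemma 3.5 therefore implies that there are $\tilde O(S^3)$ moves, and that the current policy always has gap $\tilde O(S\varepsilon)$. By Lemma 3.2, so does every candidate that passes the test.

Each scan has $\tilde O(SA)$ candidates. By Lemmas 3.2 and 3.3, each candidate costs regret $\tilde O(S^4K/\varepsilon)$, as does Step 1. The total is $\tilde O(S^8AK/\varepsilon)$. Lemma 3.6 bounds the final gap. ∎

**The overall algorithm.** Start from any table. Run phases with $\varepsilon=1,\frac12,\frac14,\dots$ as long as $\varepsilon\ge\varepsilon_{\min}$, passing each output to the next phase. Then play the last policy until the end.

The hypothesis of Lemma 3.4 is trivial in the first phase, and each phase supplies it for the next. If episode $T$ interrupts a procedure, its regret bound still covers the part that was executed. The two assumed events fail with total probability at most $2/T$. So the regret is at most
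$$\tilde O(S^8AK/\varepsilon_{\min})+16S\varepsilon_{\min}T+2=\tilde O\big(S^{4.5}\sqrt{AKT}\big).$$
The number of procedure calls is polynomial, and each procedure below takes polynomial time. This proves Theorem 3.1, given Lemma 3.3.

### 3.3 Measuring Visitation without Observing States

At the start, draw independent policies $\sigma_{x,1},\dots,\sigma_{x,T}\sim\mu_x$ for each state $x$, and set $c_j=\sqrt{K/j}$. Let $v_x=V^{\mu_x}(x)$ in the general setting and $v_x=0$ in the table setting. Define
$$Z_x(\sigma)=V^\sigma(x)-v_x,\qquad g_x=\mathsf{Opt}(x)-v_x.$$

**Lemma 3.7.** With probability at least $1-1/T$, every state $x$ satisfies
$$g_x\le\sqrt{K/T}\,\mathrm{rng}(x)\qquad\text{or}\qquad g_x\le\max_jc_j|Z_x(\sigma_{x,j})|.$$

*Proof.* Fix $x$, and let $Z=Z_x(\sigma)$ for $\sigma\sim\mu_x$. In both settings $|Z|\le\mathrm{rng}(x)$, and (1) implies
$$g_x\le(1+\zeta)\big(\sqrt{\mathbb EZ^2}+\mathrm{rng}(x)/\sqrt T\big).$$
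Suppose the first alternative fails. Then $X=KZ^2/g_x^2$ is always less than $T$. Also $(1+\zeta)\,\mathrm{rng}(x)/\sqrt T\le g_x/2$, so $\mathbb EX\ge K/(4(1+\zeta)^2)\ge1+\ln(ST)$. The second alternative fails with probability
$$\prod_{j\le T}\big(1-\Pr[X\ge j]\big)\le e^{-\mathbb E\lfloor X\rfloor}\le\frac1{ST}.$$
Take a union bound over the states. ∎

**Lemma 3.8.** Given pairs of policies $(\rho_j,\rho_j')$ and coefficients $0<\kappa_j\le\sqrt K$, let
$$u_j=\kappa_j|J(\rho_j)-J(\rho'_j)|,\qquad u=\max_ju_j,\qquad W=\varepsilon+u.$$
We can compute a number $\alpha\le\theta W/10$ and estimates with $|\hat u_j-u_j|\le\alpha$, using at most $O(L\kappa_j^2/(\theta W)^2)$ comparisons of pair $j$.

*Proof.* Run rounds with $\alpha=\sqrt K,\sqrt K/2,\dots$. In each round, set $\hat u_j=0$ if $\kappa_j\le\alpha$. Otherwise estimate $u_j$ from $\lceil L\kappa_j^2/\alpha^2\rceil\le2L\kappa_j^2/\alpha^2$ comparisons. Either way the error is at most $\alpha$.

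Stop when $\alpha\le\theta(\varepsilon+\max_j\hat u_j)/20$. At that point $\alpha\le\theta(W+\alpha)/20$, so $\alpha\le\theta W/10$.

The first round makes no comparisons. A later round is run only if $2\alpha>\theta(W-2\alpha)/20$, which implies $\alpha>\theta W/42$. Summing a geometric series bounds the comparisons. ∎

**Proof of Lemma 3.3 in the general setting.** Let $\bar\sigma_x$ be the mixture that plays $\sigma_{x,j}$ with probability proportional to $c_j^2$. Its purpose is to control the cost of playing very poor samples. The collection $\tau$ holds one policy $\tau_x$ per state, initially $\mu_x$. Define
$$w_\tau(x)=\max\Big\{\max_jc_j|Z_x(\sigma_{x,j})|,\ |Z_x(\bar\sigma_x)|,\ |Z_x(\tau_x)|\Big\}.$$

For each $x$, apply Lemma 3.8 to the pairs $(\pi\triangleright_x\sigma,\ \pi\triangleright_x\mu_x)$. Here $\sigma$ ranges over the $\sigma_{x,j}$, with coefficients $c_j$, and over $\bar\sigma_x,\tau_x,\pi$, with coefficient one. By (3),
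$$u=d^\pi(x)\max\{w_\tau(x),|Z_x(\pi)|\}.$$
Let $\hat N(x)$ be $\varepsilon$ plus the largest estimate. Set $\tau'_x=\pi$ if the estimate for $\pi$ exceeds the estimate for $\tau_x$ by more than $2\alpha$. Otherwise set $\tau'_x=\tau_x$.

*Correctness.* A replacement implies $|Z_x(\pi)|>|Z_x(\tau_x)|$, which proves part 1. Without a replacement, $d^\pi(x)|Z_x(\pi)|\le d^\pi(x)|Z_x(\tau_x)|+4\alpha$. So in either case
$$(1-0.4\theta)W\le N_{\pi,\tau'}(x)\le W,\qquad|\hat N(x)-W|\le0.1\theta W.$$
Part 2 follows, since $(1+0.1\theta)/(1-0.4\theta)\le e^\theta$ and $1-0.1\theta\ge e^{-\theta}$.

For $\sigma\in\{\mu_x,\bar\sigma_x,\tau_x,\pi\}$, Lemma 3.7 together with (4) and (5) gives
$$d^\pi(x)\Delta^\sigma(x)=d^\pi(x)\big(g_x-Z_x(\sigma)\big)\le2u+\theta\varepsilon/5\le2W.\tag{10}$$
Taking $\sigma=\pi$ yields $\varepsilon+\frac12d^\pi(x)\Delta^\pi(x)\le(1+0.1\theta)W$. This proves part 3.

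*Regret.* By (3), $\mathrm{gap}(\pi\triangleright_x\sigma)\le\mathrm{gap}(\pi)+d^\pi(x)\Delta^\sigma(x)$. The last term is nonnegative, and (10) bounds it for the four policies listed there. For the samples, the definition of $\bar\sigma_x$ gives
$$\sum_jc_j^2\,d^\pi(x)\Delta^{\sigma_{x,j}}(x)=\Big(\sum_jc_j^2\Big)d^\pi(x)\Delta^{\bar\sigma_x}(x)\le2W\sum_jc_j^2.$$
Since $\sum_jc_j^2=\tilde O(K)$, Lemma 3.8 bounds the regret spent on $x$ by $\tilde O\big(K(\mathrm{gap}(\pi)+W)/(\theta W)^2\big)$. Now use $W\ge\varepsilon$ and sum over the states. ∎

**Proof of Lemma 3.3 in the table setting.** A table cannot remember whether it visited $x$, so installing a probe may harm trajectories that avoid $x$. We first repair each probe to limit this harm.

The collection $\tau$ holds Markov policies $\tau_{x,j}$ for $j\le K$, initially $\sigma_{x,j}$. Define
$$w_\tau(x)=\max_{j\le K}c_jV^{\tau_{x,j}}(x).$$
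Here $g_x=\mathrm{rng}(x)=\mathsf{Opt}(x)$, and $K<T$ by (5). If $\mathsf{Opt}(x)>0$, the second alternative of Lemma 3.7 must therefore hold. The index that attains it has $c_j\ge1$, that is, $j\le K$. So initially $w_\tau\ge\mathsf{Opt}$.

To repair $\sigma=\tau_{x,j}$, start from $\rho=\pi$. Process all states $y$ from stage $H$ back to the stage of $x$. At each $y$, replace $\rho$ by $\rho[y\to\sigma(y)]$ if $\mathsf{Test}(\rho,\rho[y\to\sigma(y)],0)$ accepts. Let $\tau'_{x,j}$ be the final $\rho$.

When $y$ is processed, the later stages are already final. If the test rejects, then (2) and Lemma 3.2 show that the retained entry has a larger $Q^\rho$-value than $\sigma(y)$. So in either case $V^\rho(y)\ge Q^\rho(y,\sigma(y))$. Backward induction gives $V^\rho\ge V^\sigma$ on all processed states. This proves part 1. It also preserves $w_\tau\ge\mathsf{Opt}\ge\Delta^\pi$, which proves part 3.

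Earlier stages are unchanged, so $\tau'_{x,j}$ visits $x$ with probability $d^\pi(x)$. Apply Lemma 3.8 to the pairs $(\tau'_{x,j},\ \tau'_{x,j}[x\to\bot])$ with coefficients $c_j$, and let $\hat N(x)$ be $\varepsilon$ plus the largest estimate. By (2), $W=N_{\pi,\tau'}(x)$. This proves part 2.

Each accepted test loses at most $\varepsilon$, so every intermediate $\rho$ has gap at most $\mathrm{gap}(\pi)+S\varepsilon$. There are at most $S^2K$ tests, and Lemma 3.2 puts their total regret within the claimed bound. Since $c_j\ge1$, stopping at $x$ costs at most a further $W$ per episode. Thus the estimation at $x$ has regret $\tilde O\big(K(\mathrm{gap}(\pi)+S\varepsilon+W)/(\theta W)^2\big)$. Again use $W\ge\varepsilon$ and sum over the states. ∎

### 3.4 Applications

To apply Theorem 3.1, it suffices to list a few policies whose values are not all alike.

**Lemma 3.9.** Suppose that each state $x$ has a known list of at most $n$ allowed policies with the following property. In every $M\in\mathcal F$, their largest and smallest values $v^+,v^-$ at $x$ satisfy $\mathsf{Opt}(x)-v^-\le C(v^+-v^-)$. Then the uniform mixtures of these lists satisfy (1) with $\zeta=C\sqrt{2n}$.

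*Proof.* The mean is at least $v^-$. The two extreme entries alone contribute at least $(v^+-v^-)^2/(2n)$ to the variance. Splitting a randomized entry into deterministic policies can only increase the variance. ∎

**Selection MDPs.** Call an MDP a *selection MDP* if its levels are partially ordered and the following hold.

- Every transition leads to an equal or lower level.
- Mean rewards are nonnegative, and $\max_ar((l,i),a)$ is nondecreasing in $l$.
- A known action, *skip*, earns zero and keeps the level.

All other transitions and rewards are unknown. Unlike [1], we assume no ordering of the actions.

**Corollary 3.10.** In either setting, selection MDPs can be learned in polynomial time with regret $\tilde O(k^{4.5}H^6A\sqrt T)$.

*Proof.* For the state $(l,i)$, list the tables that play an action $a$ at $(l,j)$ and skip everywhere else, over all $a$ and all $j\ge i$. Their values are $r((l,j),a)$, so $v^-=0$. By monotonicity,
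$$\mathsf{Opt}(l,i)\le\sum_{j\ge i}\max_ar((l,j),a)\le Hv^+.$$
Lemma 3.9 gives $\zeta=H\sqrt{2HA}$. Now apply Theorem 3.1. ∎

These baselines consist of tables. So in the general setting the algorithm uses just one bit of memory within an episode.

**Stochastic Knapsack.** There are $H$ independent items in a fixed order and a budget $k$. Item $i$ has a reward $X_i\ge0$ and an integer size $C_i\ge0$, with an arbitrary unknown joint law. An accepted item that overflows the budget earns nothing and ends the episode. The total reward is at most one.

Let the level be the remaining budget. Accepting item $i$ at level $l$ has mean reward $\mathbb E[X_i\mathbf 1\{C_i\le l\}]$, which is nondecreasing in $l$. Rejecting is the skip action. The regret is therefore
$$\tilde O(k^{4.5}H^6\sqrt T),$$
compared with $O\big((4eH^2/k)^k\sqrt{k^3HT\log T}\big)$ in [1]. For $m$ resources, each with budget $k$, replace $k$ by $(k+1)^m$.

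The posted pricing and prophet problems of [1], with finitely many prices or thresholds and the option to decline, are also selection MDPs.

**Known but Costly Exploration.** Let the rewards be arbitrary. Suppose that for all $x$ and $y$ we know a Markov policy $\rho_{x,y}$ that reaches $y$ from $x$ with at least $1/C$ of the best possible probability, where $C\ge1$. These policies may be far from optimal. For example, $C=1$ in optimal stopping of an unknown Markov chain with running costs.

Fix a table $\pi_0$. For each $y$ and $a$, list the policy that follows $\rho_{x,y}$ before the stage of $y$ and $\pi_0[y\to a]$ from then on. Taking $y=x$ shows that the list contains $\pi_0$. Let an optimal table started at $x$ have actions $a_y^*$ and visitation probabilities $d^*$. The performance difference identity [15] states that
$$\mathsf{Opt}(x)-V^{\pi_0}(x)=\sum_yd^*(y)\big(Q^{\pi_0}(y,a_y^*)-V^{\pi_0}(y)\big).$$
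By (2), each term is at most $C(v^+-v^-)$. So Lemma 3.9 applies with constant $SC+1$ and $n=SA$, and the regret is $\tilde O(CS^6A\sqrt T)$.

## 4 Lower Bounds

We use two standard facts [21, Chapters 14–15]. First, let $P_0$ and $P_1$ be the laws of an algorithm's run in two Bernoulli environments. Then $\mathrm{KL}(P_0,P_1)$ is the sum, over deterministic policies, of the expected number of plays under $P_0$ times the divergence of one observation. Second, Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$.

Our first bound shows that any successful learner, when fed pure noise, produces a good baseline.

**Theorem 4.1.** In either setting, suppose an algorithm explores for $T$ episodes and outputs a policy whose expected gap is at most $\rho$ on every instance of $\mathcal F$. For each start state $x$, run it with fair coin flips as feedback. Let $\mu_x$ be the equal mixture of its output and the policy it played in a uniformly random episode. Then these baselines satisfy (1) with
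$$\zeta=2+11\rho\sqrt T.$$

*Proof.* Treat the sampling of randomized policies as part of the algorithm. Let $P_0$ be the law of the run on coin flips, and let $\hat\sigma$ be the output.

Fix $M\in\mathcal F$ and $x$. If $\mathrm{rng}(x)=0$, there is nothing to prove. Otherwise let $s$ denote the standard deviation in (1), and rescale the rewards so that
$$s+\frac{\mathrm{rng}(x)}{\sqrt T}=\frac1{8\sqrt T}.$$
Put $m(\sigma)=V^\sigma(x)-V^{\mu_x}(x)$, and let $g=\max_\sigma m(\sigma)$, which is the left side of (1). Since $|m|\le\frac18$, the values $J=\frac12+m$ define an instance. Give it Bernoulli observations, and let $P_1$ be the law of the resulting run.

One play of $\sigma$ has divergence $-\frac12\ln(1-4m(\sigma)^2)\le4m(\sigma)^2$. Exploration makes up half of $\mu_x$, so
$$\mathrm{KL}(P_0,P_1)\le8Ts^2\le\tfrac18.$$
The total variation distance is thus at most $\frac14$.

The positive part $m^+$ takes values in $[0,g]$. The output makes up the other half of $\mu_x$, and $m$ has mean zero under $\mu_x$. Hence
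$$\mathbb E_0\,m^+(\hat\sigma)\le2\,\mathbb E_{\mu_x}m^+=\mathbb E_{\mu_x}|m|\le s.$$
It follows that $\rho\ge g-\mathbb E_1\,m^+(\hat\sigma)\ge g-s-g/4$. Therefore
$$g\le\tfrac43(\rho+s)\le\tfrac43\big(8\rho\sqrt T+1\big)\frac1{8\sqrt T}\le\big(2+11\rho\sqrt T\big)\Big(s+\frac{\mathrm{rng}(x)}{\sqrt T}\Big).\qquad∎$$

Theorems 3.1 and 4.1 together give the characterization.

**Corollary 4.2.** In either setting, every family $\mathcal F$ and every $T\ge2$ satisfy
$$\frac{\zeta_T(\mathcal F)-2}{11}\sqrt T\;\le\;T\mathcal E_T\;\le\;\mathcal R_T\;\le\;\tilde O\big(S^{4.5}\sqrt A\big)\big(1+\zeta_T(\mathcal F)\big)\sqrt T.$$

The baselines of Theorem 4.1 can be sampled by simulating the given algorithm. So the reduction from exploration to regret preserves polynomial running time.

As a check, consider a lock with $n\ge2$ combinations, where each deterministic policy tries at most one combination and only the correct one raises the value. Any baseline tries some combination with probability at most $1/n$. Hence $\zeta_T\ge\frac14\min\{\sqrt n,\sqrt T\}$. The choices $n=A^H$ and $n=\binom{H-1}{k}A^k$ recover the two exponential rates in the lower bounds of [1].

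Finally, we show that Theorem 3.1 fails for tables without a stop action.

**Theorem 4.3.** Let $H\ge2$, $n=2^{H-1}$ and $T\ge16H^6n^3$. On selection MDPs with $H+1$ levels and three actions, every learner that plays only tables has worst-case regret at least $\sqrt{nT}/64$.

By Corollary 3.10, one bit of memory or an added stop action lowers this to $\tilde O(\mathrm{poly}(H)\sqrt T)$.

*Proof.* The levels are $0,\dots,H$, the actions are skip, 1 and 2, and the start state is $(H,1)$. Put $l_i=H-i+1$ and $q=\frac H8\sqrt{n/T}\le\frac14$. For a secret $z=(z_2,\dots,z_H)\in\{1,2\}^{H-1}$, define $M_z$ as follows.

- At $(l,i)$ with $l\ge l_i$, actions 1 and 2 pay $1/H$ and lower the level by one. At the start state only, with probability $q$ they lower it by two instead.
- At $(l_i-1,i)$ with $i\ge2$, action $z_i$ pays $1/H$ and lowers the level by one.
- Every other action behaves like skip. In stage $H$ the episode ends, so no level change occurs.

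Let $M_0$ omit the second rule. All of these are selection MDPs. Observations are Bernoulli with mean $J=\frac14+\frac12V$, where $V$ is the value at the start state. A difference $D$ in $V$ then contributes divergence at most $2D^2$ per play.

Call a table *wasteful* if it skips at some state $(l_i,i)$. In all these MDPs, a wasteful table has value at most $1-(1-q)/H$. Its values in $M_0$ and $M_z$ differ by at most $q$.

A table that is not wasteful has value $1-q/H$ in $M_0$, because a trajectory that drops two levels misses exactly one payment. It has the same value in $M_z$ unless it plays $z_i$ at every $(l_i-1,i)$ with $i\ge2$. In that case we say it *matches* $z$, and its value in $M_z$ is one.

We may assume that the regret on $M_0$ is at most $\sqrt{nT}$. Each wasteful play has gap at least $1/(4H)$ there. So the expected number of wasteful plays under $M_0$ is at most $4H\sqrt{nT}\le T/(nH^2)$.

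Choose $z$ that is matched at most $T/n$ times in expectation under $M_0$. Then
$$\mathrm{KL}(P_0,P_z)\le2q^2\frac T{nH^2}+2\Big(\frac qH\Big)^2\frac Tn=\frac1{16}.$$
By Pinsker's inequality, the expected number of plays matching $z$ under $M_z$ is at most $T/n+T/4\le3T/4$. Every other play has gap at least $q/(2H)$. The regret on $M_z$ is therefore at least $Tq/(8H)=\sqrt{nT}/64$. ∎
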